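# How Far Can a Node Selection Policy Improve on AlphaGo Zero and MuZero? Sharp Large-Budget Bounds for Gaussian Trees

Claude

*Autonomous unpublished manuscript*

Node selection policies based on Ranking and Selection (R&S) have been proposed to replace the rules of AlphaGo Zero and MuZero, with the aim of minimizing the Bayesian probability of false selection (PFS) at the root. We determine how much any replacement can gain as the budget $K$ grows, on a fixed finite tree with independent Gaussian priors and equal-variance Gaussian noise at the leaves. Every policy has PFS at least $(C-o(1))/\sqrt K$ for an explicit $C$. On complete $b$-ary alternating games, MuZero's own rule with a uniform policy network attains this bound, constant included. On complete single-agent trees of depth $H$, it attains the bound if and only if $(H-1)(b-1)\le 2\sqrt2$. Above this threshold its PFS has order $\ln K/\sqrt K$, with a constant that we compute. There, even the best fixed exploration constant needs $\Theta(H^2b^2)$ times the optimal budget, while rescaling MuZero's bonus at the root removes the whole loss. For any positive policy network, the rule of AlphaGo Zero is within a constant factor of the bound.

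*Key words*: Monte Carlo Tree Search, Node Selection Policy, Ranking and Selection, Bayesian Lower Bound

## 1. Introduction

Monte Carlo Tree Search (MCTS) spends a budget of rollouts on choosing one action. Its best-known node selection policies descend from bandit algorithms, which were designed to earn reward during sampling. This mismatch suggests that a policy designed for the final choice should do better.

Liu et al. (2024) develop this idea for MCTS with neural networks. They pose node selection as a dynamic program whose objective is the Bayesian probability of correct selection, and they derive a policy called AOAT. They show that Upper Confidence Bounds applied to Trees (UCT) gives a vanishing share of the budget to inferior root actions, which is undesirable by the large deviations criterion of R&S. They also report experimental gains over the rules of AlphaGo Zero and MuZero. Their work leaves open how far these two benchmarks are from the optimum of the dynamic program, and hence how large such gains can be.

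We answer this question for large budgets, on a fixed finite tree with independent Gaussian priors and equal-variance Gaussian noise. Our contributions are as follows.

- We prove a lower bound of order $K^{-1/2}$, with an explicit constant, for all policies. The rule of AlphaGo Zero attains this order for every positive policy network.
- For *balanced* policy networks, which include uniform networks on complete trees, we identify one number $m$ that governs the room for improvement. If $m\le2\sqrt2$, as in complete alternating games with a uniform network, no policy improves on the leading term of MuZero's PFS.
- For balanced networks with $m>2\sqrt2$, we show that the search locks onto one of two nearly tied actions, and we compute MuZero's PFS to leading order. The best fixed exploration constant loses a factor $\Theta(m)$ in PFS. A change at the root alone makes MuZero's rule optimal again.

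Section 2 discusses earlier work. Section 3 gives the model and the results, Section 4 applies them to complete trees, and Section 5 concludes. All propositions are proved in the appendix.

## 2. Literature Review

Two lines of work bear on our question: analyses of selection rules in MCTS, and Bayesian analyses of one-stage selection.

### 2.1. Node Selection Policies in MCTS

UCT is due to Kocsis and Szepesvári (2006). Shah et al. (2022) point out a gap in its analysis and prove a value error of order $K^{-1/2}$ for a polynomial bonus, which differs from the bonus of AlphaGo Zero (Silver et al. 2017) and MuZero (Schrittwieser et al. 2020). For the latter bonus, Grill et al. (2020) relate the visit counts to a regularized policy that weights actions by inverse gaps. Our bias formula (6) is a pathwise, multi-stage counterpart of that observation. Orseau and Munos (2024) show that the same rule can need a budget doubly exponential in the depth.

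Policies aimed at the final choice include those of Kaufmann and Koolen (2017), Li et al. (2021), Li et al. (2026), and Liu et al. (2024), who build on Peng et al. (2018). Hay et al. (2012) argue for treating the root differently from other nodes. We know of no earlier comparison of the AlphaGo Zero or MuZero rule with the Bayes-optimal policy.

### 2.2. Bayesian Ranking and Selection

The criterion of Glynn and Juneja (2004) fixes the means. Averaging over a prior changes the problem, because nearly tied instances then cause almost all errors. Komiyama et al. (2021) use this fact to obtain the asymptotic Bayesian simple regret for Bernoulli arms, and we borrow their localization to near ties. For the one-stage Gaussian PFS, Atsidakou et al. (2022) prove an upper bound of order $K^{-1/2}$ and a two-arm lower bound that matches it up to logarithmic factors. Our lower bound uses a known two-point argument in which both alternatives are equally informative; see Adusumilli (2022).

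The closest precedent for our optimality result is Kalvit and Zeevi (2021), who prove that UCB1 splits its samples evenly between two nearly tied arms. These papers all treat one stage. In a tree, the sample means have a bias at least as large in order as the gaps that matter, and this bias can destroy the even split.

## 3. Methodology

We first define the search and its objective. We then state the lower bound and compare the two benchmark rules with it.

### 3.1. MCTS on a Finite Tree

Fix a finite rooted tree in which every internal node has at least two children. We identify an action with the child it leads to. An internal node $s$ has $\varepsilon(s)=1$ if it maximizes and $\varepsilon(s)=-1$ if it minimizes. The root maximizes. A leaf $\ell$ has value $V(\ell)=\mu_\ell$, and $V(s)$ is the maximum or minimum of the values of the children of $s$.

The leaf means have independent, nondegenerate Gaussian priors, which need not be identical. A rollout descends from the root. If it reaches a non-root internal node $s$ for the first time, it stops and returns a fixed number $f(s)$, the output of the value network. If it reaches a leaf $\ell$, it returns a fresh $\mathcal N(\mu_\ell,\sigma^2)$ sample, where $\sigma>0$.

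Let $N(a)$ and $S(a)$ be the number and the total payoff of the rollouts that have reached $a$. Put $\bar Q(a)=S(a)/N(a)$, with $\bar Q(a)=0$ if $N(a)=0$. At a node $s$ whose children have $t$ visits in total, the benchmark rules select a child maximizing

$$I(a)=\varepsilon(s)\bar Q(a)+p(a)\,\frac{c(t)\sqrt t}{1+N(a)}. \tag{1}$$

The weights $p(a)>0$ come from the policy network; we do not require them to sum to one. After $K$ rollouts, the most visited root action is chosen. All ties are broken in a fixed order. The two rules differ in their schedules:

$$\text{AlphaGo Zero: } c(t)=c,\qquad \text{MuZero: } c(t)=c_1+\ln\frac{t+c_2+1}{c_2}, \tag{2}$$

where $c,c_1,c_2>0$. These are the rules as stated by Liu et al. (2024), without value normalization or root noise.

### 3.2. The R&S Objective and a Lower Bound

A *policy* is any adaptive, possibly randomized, method of conducting $K$ rollouts and naming a root action. It may use $K$ and the prior. Let $\mathrm{PFS}_K$ be the probability, over the prior and the samples, that the named action is not the best. The dynamic program (8)–(9) of Liu et al. (2024) minimizes this criterion.

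Let $\Delta$ be the difference between the two largest values of root actions. Lemma 1 shows that $\rho=\lim_{x\downarrow0}\Pr(\Delta\le x)/x$ exists and lies in $(0,\infty)$. Define

$$e_K=\rho\,\sigma\sqrt{\frac{2}{\pi K}}. \tag{3}$$

In all limits, $K\to\infty$ and everything else is fixed.

**Proposition 1.** *Every sequence of policies satisfies $\liminf \mathrm{PFS}_K/e_K\ge1$.*

### 3.3. The Rule of MuZero

For a leaf $\ell$, let $p_\ell$ be the weight of the root action leading to it. Put

$$L_\ell=\sum_{s}\varepsilon(s)\sum_{a}p(a), \tag{4}$$

where $s$ runs over the non-root internal nodes on the path to $\ell$, and $a$ over the children of $s$ that are off this path. We call the weights *balanced* if $p_\ell=p$ and $L_\ell=L$ do not depend on $\ell$. In that case, define

$$m=\frac Lp,\qquad \Psi(m)=\max_{r\ge1}\Big\{m(\sqrt r-1)-(r-1)\sqrt{1+1/r}\Big\}. \tag{5}$$

**Proposition 2.** *Use the MuZero schedule with balanced weights.*

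*(a) If $m\le2\sqrt2$, then $\mathrm{PFS}_K\sim e_K$.*

*(b) If $m>2\sqrt2$, then $\Psi(m)>0$ and*
$$\mathrm{PFS}_K\sim \rho\,p\,\Psi(m)\,\frac{\ln K}{\sqrt{2K}}.$$

*Remark 1.* The threshold has a simple origin. If a root action has $i$ visits and takes its value from the leaf $\ell$, its sample mean has bias approximately

$$-L_\ell\,c(i)/\sqrt i, \tag{6}$$

whatever the gaps inside its subtree. When $L>0$, extra visits raise the sample mean while lowering the bonus. For two tied actions with $i$ and $j$ visits and a constant $c$, the two effects change the difference of their indices by
$$cp\,(i^{-1/2}-j^{-1/2})\Big[\sqrt{i+j}\,(i^{-1/2}+j^{-1/2})-m\Big].$$
The first term in the bracket has minimum $2\sqrt2$, at $i=j$. Below the threshold, the less visited action is always favored. Above it, a small lead grows.

*Remark 2.* At any fixed instance with a unique best action, Lemma 2 shows that rule (1) gives the other root actions a vanishing share of the budget, in probability. This is the property for which Liu et al. (2024) criticize UCT in their Proposition 3. Proposition 2(a) shows that it is compatible with asymptotic optimality for the Bayesian objective.

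### 3.4. The Rule of AlphaGo Zero

The logarithm in Proposition 2(b) comes from the growth of $c(t)$. A fixed $c$ removes it, but for large $m$ a large loss remains. Let $\underline R(c)$ and $\overline R(c)$ be the lower and upper limits of $\mathrm{PFS}_K/e_K$ under the constant schedule. Write $x_+=\max(x,0)$.

**Proposition 3.** *(a) For all positive weights and all $c>0$, $\overline R(c)<\infty$.*

*(b) For balanced weights with $m<2\sqrt2$,*
$$\overline R(c)\le1+\frac{\sqrt\pi\,\sigma}{2cp\,\big(1-m_+/(2\sqrt2)\big)}.$$

*(c) There is an absolute constant $\gamma>0$ such that, for balanced weights with $m>2\sqrt2$,*
$$\gamma m\le\inf_{c>0}\underline R(c)\le\inf_{c>0}\overline R(c)\le1+\sqrt{2\pi}\,(m-1).$$
*The last bound holds at $c=\sqrt2\,\sigma/(p(m-1))$.*

## 4. Application to Games and Single-Agent Tasks

Take a complete $b$-ary tree of depth $H$ with $p(a)=1/b$ everywhere. These weights are balanced.

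**Alternating games.** Here $m=0$ for odd $H$, and $m=-(b-1)$ for even $H$. MuZero's rule therefore attains the lower bound for all $b$ and $H$. As the target PFS tends to zero, no policy can save a fixed fraction of its budget. The rule of AlphaGo Zero has $\overline R(c)\le1+\sqrt\pi\,b\sigma/(2c)$.

**Single-agent tasks.** Here $m=(H-1)(b-1)$. MuZero's rule attains the bound exactly when $H=1$ or $(H,b)\in\{(2,2),(2,3),(3,2)\}$.

In every other case, multiplying the root weights by $m/2$ preserves balance and replaces $m$ by $2$. By Proposition 2(a), the modified rule attains the bound. Since $e_K$ is proportional to $K^{-1/2}$, Proposition 3(c) then shows that the best-tuned rule of AlphaGo Zero needs $\Theta(H^2b^2)$ times the optimal budget as the target PFS tends to zero.

*Remark 3.* AOAT need not attain the bound. Take the single-agent tree with $b=H=2$, and give all actions the same prior and sampling variance parameters. The two scores (10)–(11) of Liu et al. (2024) then have the same numerator, which is almost surely positive once a leaf sample has entered it. Their denominators favor the less visited child, so AOAT samples evenly at every node.

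Each posterior mean at the root thus converges to the average of two leaf means. For leaf means near $(1,0)$ and $(0.6,0.6)$, this selects the wrong action, so $\mathrm{PFS}_K$ does not tend to zero. The consistency stated in their Proposition 2 fails for this choice of parameters.

## 5. Conclusion and Future Work

For large budgets on Gaussian trees with balanced weights, the room for improving on the benchmark rules is set by the signed exploration weight along a path. On complete alternating games with a uniform network, the two players' biases cancel or favor the less visited action, and nothing can be gained over MuZero's rule to first order. On single-agent trees the biases add up. The possible gain is then large, and a change at the root collects all of it.

These results do not contradict the gains measured by Liu et al. (2024), whose budgets are small. Our limits may set in very late on deep trees. Finite-budget bounds, Bernoulli payoffs, and exact constants for unbalanced networks remain open.

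## References

Adusumilli K (2022) Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527.

Atsidakou A, Katariya S, Sanghavi S, Kveton B (2022) Bayesian fixed-budget best-arm identification. arXiv:2211.08572.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 577–585.

Grill JB, Altché F, Tang Y, Hubert T, Valko M, Antonoglou I, Munos R (2020) Monte-Carlo tree search as regularized policy optimization. *ICML*. arXiv:2007.12509.

Hay N, Russell S, Tolpin D, Shimony SE (2012) Selecting computations: Theory and applications. *UAI*. arXiv:1207.5879.

Kalvit A, Zeevi A (2021) A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*. arXiv:2106.02126.

Karatzas I, Shreve SE (1991) *Brownian Motion and Stochastic Calculus*, 2nd ed. (Springer).

Kaufmann E, Koolen WM (2017) Monte-Carlo tree search by best arm identification. *NeurIPS*. arXiv:1706.02986.

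Kocsis L, Szepesvári C (2006) Bandit based Monte-Carlo planning. *ECML*, 282–293.

Komiyama J, Ariu K, Kato M, Qin C (2021) Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

Li Y, Fu MC, Xu J (2021) An optimal computing budget allocation tree policy for Monte Carlo tree search. *IEEE Transactions on Automatic Control* 67(6):2685–2699.

Li Y, Nguyen T, Jun KS (2026) ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324.

Liu X, Peng Y, Zhang G, Zhou R (2024) An efficient node selection policy for Monte Carlo tree search with neural networks. Manuscript, *INFORMS Journal on Computing*.

Orseau L, Munos R (2024) Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.

Peng Y, Chong EKP, Chen CH, Fu MC (2018) Ranking and selection as stochastic control. *IEEE Transactions on Automatic Control* 63(8):2359–2373.

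Schrittwieser J, et al. (2020) Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature* 588:604–609.

Shah D, Xie Q, Xu Z (2022) Nonasymptotic analysis of Monte Carlo tree search. *Operations Research*. arXiv:1902.05213.

Silver D, et al. (2017) Mastering the game of Go without human knowledge. *Nature* 550:354–359.

# Appendix

## A. Proof of Propositions

We use two standard facts.

- **(F1)** If $B$ is a standard Brownian motion and $a,\lambda>0$, then $\sup_{s\ge0}\{aB(s)-\lambda s\}$ is exponential with mean $a^2/(2\lambda)$ (Karatzas and Shreve 1991, Section 3.5).
- **(F2)** Shifting the mean of $k$ independent $\mathcal N(\cdot,\sigma^2)$ samples by $d$ changes the probability of any event by at most $|d|\sqrt k/(2\sigma)$. This follows from Pinsker's inequality.

### A.1. Near Ties and the Lower Bound

Consider two leaves $\ell,\ell'$ under different root actions, which we call actions 1 and 2. Let $z$ consist of a number $u$ and the means of all other leaves. For $d\ge0$, let $\mu^+(d,z)$ be the instance with $(\mu_\ell,\mu_{\ell'})=(u+d,u)$, and let $\mu^-(d,z)$ be the instance with $(u,u+d)$.

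Let $\Omega$ be the set of $z$ with distinct coordinates such that, at $d=0$, actions 1 and 2 have value $u$ and all other root actions have smaller values. Let $\varphi(z)$ be the prior density at $\mu^+(0,z)$. Sums below run over unordered pairs $\{\ell,\ell'\}$.

**Lemma 1.** *The gap $\Delta$ has a bounded density, and $\rho=2\sum\int_\Omega\varphi\in(0,\infty)$. For $\delta_K\downarrow0$, $Y<\infty$, and measurable functions $E_K(\mu)\in[0,1]$,*
$$\frac{\mathbb E[E_K(\mu);\,\Delta\le Y\delta_K]}{\delta_K}=\sum\int_\Omega\varphi(z)\int_0^Y(E_K^++E_K^-)\,dy\,dz+o(1), \tag{7}$$
*where $E_K^\pm=E_K(\mu^\pm(y\delta_K,z))$.*

*Proof.* The gap equals one of finitely many differences of leaf means, each of which has a bounded density. Almost surely, the two best root values come from a unique pair of leaves, and $\mu=\mu^\pm(\Delta,z)$ for that pair.

Suppose $d$ is smaller than all spacings between the coordinates of $z$. Then comparisons with other leaves are the same as at $d=0$. So the pair supplies the two best root values at $\mu^\pm(d,z)$ if and only if $z\in\Omega$. The supremum over $0\le d\le1$ of the prior density at $\mu^\pm(d,z)$ is integrable in $z$. Dominated convergence gives (7), and $E_K\equiv1$ gives the formula for $\rho$.

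The set $\Omega$ is open. It is also nonempty: take leaves that branch off the two paths to be below $u$ if they branch at a maximizing node, and above $u$ otherwise. Hence $\rho>0$. □

From now on, $E_K(\mu)$ is the error probability given $\mu$.

*Proof of Proposition 1.* Fix $z\in\Omega$ and $d=y/\sqrt K$, and put $\bar u=u+d/2$. Transform a sample $X$ from $\ell$ into $X-\bar u$, and a sample from $\ell'$ into $\bar u-X$. Under $\mu^\pm$, either result has law $\mathcal N(\pm d/2,\sigma^2)$. All other observations have the same law under both instances.

Any policy can therefore be simulated from $K$ independent $\mathcal N(\pm d/2,\sigma^2)$ variables. The best actions under the two instances differ, so the Neyman–Pearson lemma gives $E_K^++E_K^-\ge2\Phi(-y/(2\sigma))$, where $\Phi$ is the standard normal distribution function. Apply (7) and let $Y\to\infty$:
$$\liminf\sqrt K\,\mathrm{PFS}_K\ge\rho\int_0^\infty\Phi\Big(-\frac y{2\sigma}\Big)dy=\rho\sigma\sqrt{2/\pi}.\qquad\square$$

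### A.2. Reduction to Two Actions

The rest of the appendix concerns rule (1), under either schedule unless one is specified. Put $\Lambda=\ln K$. We write $\tilde O(x)$ for a quantity of absolute value at most $\Lambda^Cx$ for all large $K$. The exponent $C$ and the threshold on $K$ do not depend on $\mu$, the samples, or the time.

Represent the $k$th sample of leaf $\ell$ as $\mu_\ell+\sigma(W_\ell(k)-W_\ell(k-1))$, where the $W_\ell$ are independent Brownian motions, independent of $\mu$. Let $\mathcal G$ be the event that
$$|W_\ell(v)-W_\ell(u)|\le\Lambda^{2/3}\sqrt{1+|v-u|}\quad\text{for all }\ell\text{ and all }u,v\in[0,K].$$
A union bound over integer pairs and unit intervals gives $\Pr(\mathcal G^c)=o(1/K)$.

Put $\beta_a(t)=p(a)c(t)\sqrt t$. This function is nondecreasing and is at least a constant times $\sqrt t$. On $[0,K]$ it satisfies $\beta_a(t)-\beta_a(t')=\tilde O(\sqrt{|t-t'|})$.

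**Lemma 2.** *Suppose $\mathcal G$ holds and $\max_\ell|\mu_\ell|\le\Lambda$. At all times up to $K$, for every child $a$ of every internal node $s$, and with $t$ as in (1),*
$$S(a)-N(a)V(a)=\tilde O\big(\sqrt{N(a)}\big),\qquad N(a)\,|V(s)-V(a)|=\tilde O(\sqrt t). \tag{8}$$

*Proof.* The first bound holds at leaves. Assume it for the children of $s$. Take $\varepsilon(s)=1$; the other case follows by negating payoffs. There is $A=\tilde O(1)$ with $|\bar Q(a)-V(a)|\le A/\sqrt{y_a}$, where $y_a=1+N(a)$. For $t\ge1$, the inequality $A/\sqrt y\le\beta/(2y)+A^2/(2\beta)$ gives
$$I(a)\ge V(a)+\frac{\beta_a(t)}{2y_a}-\tilde O(t^{-1/2}). \tag{9}$$
In particular, a best child has index at least $V(s)-\tilde O(t^{-1/2})$. If $a$ is selected at count $t\ge1$, then $y_a\le2t$ and
$$y_a\,(V(s)-V(a))\le A\sqrt{y_a}+\beta_a(t)+y_a\tilde O(t^{-1/2})=\tilde O(\sqrt t).$$
For the selection at $t=0$, the left side is at most $2\Lambda$. Since $y_a$ is the new count of $a$, the second bound in (8) follows.

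If $s$ is not the root and has been visited, then $S(s)=f(s)+\sum_aS(a)$ and $N(s)=t+1$. Summing the two bounds over the children gives the first bound for $s$. □

The chosen action receives a fixed fraction of the budget or more. So there is $C_0\ge2$ such that, under the hypotheses of Lemma 2, an error implies $\Delta\le\Lambda^{C_0}/\sqrt K$.

Call $\mu$ *regular* for $(\ell,\ell')$ if the following hold:

- $\max_k|\mu_k|\le\Lambda$;
- the two best root actions take their values from $\ell$ and $\ell'$, in either order;
- the signed difference $d=\mu_\ell-\mu_{\ell'}$ satisfies $|d|\le\Lambda^{C_0}/\sqrt K$;
- the means of every other pair of leaves differ by at least $\Lambda^{-C_0-1}$.

The differences of two distinct pairs have a bounded joint density. Hence
$$\Pr(\text{error, and either }\mathcal G\text{ fails or }\mu\text{ is not regular})=o(K^{-1/2}). \tag{10}$$
For fixed $z\in\Omega$ and $d=O(\Lambda/\sqrt K)$, the instances $\mu^\pm(d,z)$ are regular for large $K$.

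We use subscripts 1 and 2 for quantities attached to $\ell$ and $\ell'$. Let $N_1(t)$ and $N_2(t)$ be the counts of their root actions after $t$ rollouts. Define
$$\Gamma(i,j)=c(i+j)\sqrt{i+j}\,\Big(\frac{p_1}i-\frac{p_2}j\Big)-\frac{L_1c(i)}{\sqrt i}+\frac{L_2c(j)}{\sqrt j},$$
$$D(i,j)=d+\frac{\sigma W_1(i)}i-\frac{\sigma W_2(j)}j+\Gamma(i,j).$$

**Lemma 3.** *Let $\mu$ be regular and let $\mathcal G$ hold. For $K/\Lambda^3\le t\le K$, the counts $i=N_1(t)$ and $j=N_2(t)$ satisfy*
$$i+j=t-\tilde O(\sqrt K),\qquad \frac K{\min(i,j)}=\tilde O(1),\qquad I(1)-I(2)=D(i,j)+\tilde O(K^{-3/4}).$$

*Proof.* **Counts.** The first claim follows from (8) and regularity. For the second, suppose $j\ge i$, so that $j\ge t/3$. At the last selection of action 2, (8) gives $I(1)\le I(2)\le\mu_{\ell'}+\tilde O(K^{-1/2})$. By (9), $\beta_1/y_1=\tilde O(K^{-1/2})$ at that moment. Hence $K/i=\tilde O(1)$.

**The shortfall of an inferior child.** Let $s$ be a non-root internal node with best child $a^*$, and let $a\ne a^*$ be another child. In this step, $t$ denotes the count in (1) at $s$. We claim that
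$$S(a)=N(a)V(s)-\varepsilon(s)\beta_a(t)+\tilde O(K^{1/4}). \tag{11}$$
Again take $\varepsilon(s)=1$, and put $U=N(a)V(s)-S(a)$.

The subtree of $s$ does not contain both $\ell$ and $\ell'$. So regularity and (8) give $t-N(a^*)=\tilde O(\sqrt t)$. Thus there is $t_0=\tilde O(1)$ such that, for $t\ge t_0$, we have $N(a^*)\ge t/2$ and $I(a^*)=V(s)+\tilde O(t^{-1/2})$. For such $t$,
$$(1+N(a))\,\big(I(a)-I(a^*)\big)=\beta_a(t)-U+\tilde O(1).$$
Therefore $U\le\beta_a(t)+\tilde O(1)$ whenever $a$ is selected, and $U\ge\beta_a(t)-\tilde O(1)$ whenever $a^*$ is selected. Both bounds also hold for $t<t_0$, because every payoff is $\tilde O(1)$.

The upper bound persists at all times, since $U$ changes only when $a$ is selected, and then by $\tilde O(1)$.

For the lower bound, note that only $\tilde O(\sqrt K)$ selections at $s$ have occurred since the last selection of $a^*$, or since the start if there was none. Over this period, $\beta_a$ has grown by $\tilde O(K^{1/4})$. By (8), $U=N(a)(V(s)-V(a))+\tilde O(K^{1/4})$, and the first term never decreases. So $U$ has fallen by at most $\tilde O(K^{1/4})$. This proves (11).

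**Summation.** All counts along the path from action 1 to $\ell$ equal $i-\tilde O(\sqrt K)$, and all nodes on it have value $\mu_\ell$. Add (11) over the children off this path, together with the samples of $\ell$ and the outputs of the value network on the path. On $\mathcal G$, this gives
$$S(1)=i\mu_\ell+\sigma W_1(i)-L_1c(i)\sqrt i+\tilde O(K^{1/4}).$$
The same holds for action 2. Substituting into (1) and using the first two claims proves the third. □

### A.3. Upper Bounds

Put $n=K/2$. Let $\xi=(W_2(n)-W_1(n))/\sqrt K$, which is standard normal. By time inversion, $B(r)=rW_1(n/r)/\sqrt n$ is a standard Brownian motion. The joint law of $(\xi,B)$ depends neither on $K$ nor on the pair of leaves.

**Lemma 4.** *Let $\mu$ be regular and let $\mathcal G$ hold. If action 1 is not the final choice, then*
$$d\sqrt n\le\sqrt2\,\sigma\xi+M+\tilde O(K^{-1/4}),\qquad M=\sup_{r\ge1}\big\{\sigma(B(1)-B(r))-\sqrt n\,\Gamma(n/r,n)\big\}.$$

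*Proof.* By Lemma 3, the final choice is action 2. So $N_1(K)\le n$ and $N_2(K)\ge n-\tilde O(\sqrt K)$. Consider the selection of action 2 made at count $j=\min(N_2(K),\lfloor n\rfloor)-1$. At that moment, action 1 has some count $i\le n$, and $I(1)\le I(2)$.

Replacing $j$ by $n$ changes $D$ by $\tilde O(K^{-3/4})$. Hence $D(i,n)\le\tilde O(K^{-3/4})$. Multiply by $\sqrt n$ and take $r=n/i$. □

Suppose that, for all pairs and all large $K$, we have $M\le\bar M$ for one fixed nonnegative integrable functional $\bar M$ of $B$. Label the best action 1, so that $d=\Delta$. The resulting $(\xi,B)$ is independent of $\mu$. By (10), Lemmas 1 and 4, and dominated convergence,
$$\limsup\sqrt K\,\mathrm{PFS}_K\le\sqrt2\,\rho\,\mathbb E(\sqrt2\sigma\xi+\bar M)_+.$$
Since $\mathbb E(\sqrt2\sigma\xi)_+=\sigma/\sqrt\pi$, it follows that
$$\limsup\mathrm{PFS}_K/e_K\le1+\sqrt\pi\,\mathbb E\bar M/\sigma. \tag{12}$$

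For $r\ge1$, define
$$\psi(r)=\sqrt{1+1/r}\,(p_1r-p_2)-L_1\sqrt r+L_2.$$
Under the constant schedule, $\sqrt n\,\Gamma(n/r,n)=c\,\psi(r)$. Under the MuZero schedule, $0\le c(n+n/r)-c(n)\le\ln2$ and $0\le c(n)-c(n/r)\le\ln r$. Together with $\sqrt r\ln r\le r-1$, these give
$$\sqrt n\,\Gamma(n/r,n)\ge c(n)\psi(r)-(p_2-p_1)_+-(-L_1)_+(r-1). \tag{13}$$
For balanced weights,
$$\psi(r)=p(\sqrt r-1)\big(q(r)-m\big),\qquad q(r)=(\sqrt r+1)\sqrt{1+1/r}. \tag{14}$$
Since $q(r)^2=(r^{1/4}+r^{-1/4})^2(r^{1/2}+r^{-1/2})$, the function $q$ increases strictly from $q(1)=2\sqrt2$. Also $\min_{r\ge1}\psi(r)=-p\Psi(m)$. Hence $\Psi(m)>0$ if and only if $m>2\sqrt2$.

*Proof of the upper bounds in Proposition 3.* Suppose $\psi(r)\ge\theta(r-1)-\omega$ for all $r\ge1$ and all ordered pairs, with $\theta>0$ and $\omega\ge0$. By (F1) and (12),
$$\overline R(c)\le1+\sqrt\pi\Big(\frac\sigma{2c\theta}+\frac{c\omega}\sigma\Big).$$

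For (a), $\psi(r)/r\to p_1$. So $\theta=\min_\ell p_\ell/2$ works with a finite $\omega$.

For (b), (14) gives $\psi(r)=p(r-1)\sqrt{1+1/r}\,(1-m/q(r))$. Take $\theta=p(1-m_+/(2\sqrt2))$ and $\omega=0$.

For (c),
$$\psi(r)/p\ge r-1-m(\sqrt r-1)=\tfrac12(r-1)+\tfrac12(\sqrt r-m)^2-\tfrac12(m-1)^2.$$
Take $\theta=p/2$ and $\omega=p(m-1)^2/2$, and substitute the stated $c$. □

*Proof of Proposition 2(a).* By (14), $\psi>0$ on $(1,\infty)$. If $L<0$, then also $\psi(r)\ge p(r-1)$. So (13) gives $\sqrt n\,\Gamma(n/r,n)\ge(c(n)-|m|)\psi(r)$.

Since $c(n)\to\infty$, for every fixed $k>0$ we may apply (12) with
$$\bar M_k=\sup_{r\ge1}\{\sigma(B(1)-B(r))-k\psi(r)\}.$$
This is integrable by (F1), because $\psi(r)/r\to p$. It decreases to $0$ almost surely as $k\to\infty$, because $B$ is continuous, $B(r)=o(r)$, and $\psi>0$ on $(1,\infty)$. Thus $\limsup\mathrm{PFS}_K/e_K\le1$. Proposition 1 gives the reverse inequality. □

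### A.4. Lock-In Above the Threshold

In this section the weights are balanced. For an integer $T$ with $K/\Lambda^3\le T\le K/2$, let $\mathcal A_1$ be the event that $N_2(t)\ge(1+\eta)N_1(t)$ for some $t\in[T,2T]$. Define $\mathcal A_2$ by exchanging the actions. Let $\Pr_0$ denote probability under the exact tie $\mu^+(0,z)$, for a fixed $z\in\Omega$.

**Lemma 5.** *Let $m\ge m_0>2\sqrt2$, and put $\nu=c(T)L/\sigma$. There are $\eta\in(0,1/32]$ and a function $\chi$, both depending only on $m_0$, such that $\chi(\nu)\to0$ as $\nu\to\infty$ and*
$$\Pr\nolimits_0(\mathcal A_1\cup\mathcal A_2)\ge1-\chi(\nu)-o(1).$$

*Proof.* We may assume that $\nu$ is large. The constants $C,\kappa,w$ and the implied constants in $O(\cdot)$ depend only on $m_0$.

**Rescaling.** Put $g(u,v)=\sqrt T\,\Gamma(uT,vT)/(c(T)L)$. Under the constant schedule,
$$g(u,v)=m^{-1}\sqrt{u+v}\,(1/u-1/v)-u^{-1/2}+v^{-1/2}.$$
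Under the MuZero schedule, $g$ converges to this function in $C^2([1/4,1]^2)$. At $(1/2,1/2)$, the displayed function has $\partial_ug=-\partial_vg=\sqrt2-4/m>0$.

So there are $\kappa>0$ and $w\in(0,1/8]$ such that, for large $K$, $\partial_ug\ge\kappa$ and $\partial_vg\le-\kappa$ whenever $u$ and $v$ are within $2w$ of $1/2$. On that square, the first and second derivatives of $g$ are bounded by $C$.

Set $\eta=w/4$, and let $(u_0,v_0)=(N_1(T),N_2(T))/T$. On $\mathcal G$, either $\mathcal A_1\cup\mathcal A_2$ occurs at time $T$, or $u_0$ and $v_0$ are within $\eta$ of $1/2$. Assume the latter. With $Z_a(u)=W_a(uT)/\sqrt T$, put
$$F(u,v)=\sqrt T\,D(uT,vT)/\sigma=Z_1(u)/u-Z_2(v)/v+\nu g(u,v).$$
Write $F_0=F(u_0,v_0)$. For $s\in[0,w]$, let $X(s)=F(u_0+s,v_0)-F_0$ and $Y(s)=F_0-F(u_0,v_0+s)$. Then
$$|F(u_0+s,v_0+s')-F_0-X(s)+Y(s')|\le C\nu ss'. \tag{15}$$

**The two minima.** Condition on the two counts at time $T$, on each $W_a$ up to $N_a(T)$, and on the paths of all other leaves. The first $T$ rollouts use nothing else. So $b_1(s)=Z_1(u_0+s)-Z_1(u_0)$ and $b_2(s)=Z_2(v_0+s)-Z_2(v_0)$ are conditionally independent Brownian motions. We have
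$$X(s)=\frac{b_1(s)}{u_0+s}-\frac{Z_1(u_0)\,s}{u_0(u_0+s)}+\nu\big(g(u_0+s,v_0)-g(u_0,v_0)\big),$$
and $Y$ has the analogous form in terms of $b_2$.

Put $h=\nu^{-7/4}$, so that $\nu\sqrt h\to\infty$. By Brownian scaling, outside an event whose probability tends to $0$ as $\nu\to\infty$,
$$|Z_1(u_0)|,\,|Z_2(v_0)|\le\sqrt\nu,\qquad |b_a(s)|\le\tfrac{\kappa\nu}{16}\max(s,h)\quad(s\ge0,\ a=1,2).$$
Then $X(s),Y(s)\ge\kappa\nu s/2$ on $[h,w]$, so both functions attain their minima in $[0,h]$. On $[0,h]$,
$$X(s)=b_1(s)/u_0+\lambda s+O(\nu h^2),\qquad\lambda=\nu\,\partial_ug(u_0,v_0)-Z_1(u_0)/u_0^2\in[\kappa\nu/2,\,C\nu].$$
The process $b_1(s)/u_0+\lambda s$ is positive for $s\ge h$. Therefore $\min X=-J+O(\nu^{-5/2})$, where $J=-\inf_{s\ge0}\{b_1(s)/u_0+\lambda s\}$.

By (F1), $J$ has conditional density at most $C\nu$. It is conditionally independent of $Y$. So outside a further event of probability $O(1/\nu)$,
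$$|F_0+\min X-\min Y|>\nu^{-2}.$$

**A barrier.** Suppose $F_0+\min X-\min Y>\nu^{-2}$; the other sign is symmetric. Let $s^*\le h$ minimize $Y$. By (15),
$$F(u_0+s,v_0+s^*)\ge\nu^{-2}/2\qquad(0\le s\le w).$$
Indeed, for $s\le h$ the error in (15) is $O(\nu^{-5/2})$. For $s\ge h$ we have $X(s)-C\nu sh\ge0\ge\min X$.

On $\mathcal G$, the error in Lemma 3 and the effect of rounding are $\tilde O(K^{-1/4})$ on the scale of $F$. They are negligible because $\nu=\tilde O(1)$. So during the next $\lfloor wT\rfloor$ rollouts, the count of action 2 cannot exceed $\lceil(v_0+s^*)T\rceil$. At the end of these rollouts, since $h\le w/8$,
$$\frac{N_1}{N_2}\ge\frac{u_0+w-h}{v_0+h}-o(1)\ge\frac{1/2+5w/8}{1/2+3w/8}-o(1)>1+\eta.\qquad\square$$

*Proof of Proposition 2(b).* Put $Y^*=\sqrt2\,p\Psi(m)$.

**Large gaps.** For each $\zeta>0$ there is $\theta>0$ with $\psi(r)\ge\theta(r-1)-\omega$ for all $r\ge1$, where $\omega=p\Psi(m)+\zeta$. By (13) and (F1), $(M-c(n)\omega)_+$ has bounded mean. Since $\Delta$ has a bounded density, Lemma 4 and (10) show that errors with $\Delta\sqrt n>c(n)\omega$ have probability $O(K^{-1/2})$. As $c(n)\sim\Lambda$, errors with $\Delta>(Y^*+2\zeta)\Lambda/\sqrt K$ are negligible.

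**Small gaps.** Let $d=y\Lambda/\sqrt K$ with $|y|<Y^*$ fixed, and let $T=\lceil K/\Lambda^3\rceil$. We claim that action 2 is the final choice on $\mathcal A_1\cap\mathcal G$, for large $K$. By Lemma 3, uniformly for $t\ge T$ and for $r=j/i$ in a compact subset of $[1,\infty)$,
$$\sqrt j\,\big(I(1)-I(2)\big)/\Lambda=y\sqrt{j/K}+\psi(r)+o(1). \tag{16}$$
Here we used $c(i),c(j),c(i+j)\sim\Lambda$, and the fact that the noise contributes $O(\Lambda^{-1/3})$ on $\mathcal G$.

Let $r^*>1$ minimize $\psi$. By (14), $\psi<0$ on $(1,r^*]$. While $t\le K/\Lambda$, (16) prevents action 1 from being selected when $1+\eta\le r\le r^*$. So on $\mathcal A_1\cap\mathcal G$, we have $r\ge r^*$ at some time of order $T$.

Next, $|y|/\sqrt2+\psi(r^*)<0$. So while $j\le K/2$, (16) prevents action 1 from being selected when $r$ lies in a fixed neighborhood of $r^*$. One rollout changes $r$ by a factor $1+o(1)$, so $r$ cannot fall below $r^*$ while $j\le K/2$. At the end, either $j>K/2$ or $j\ge r^*i$. This proves the claim.

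By symmetry, action 1 is the final choice on $\mathcal A_2\cap\mathcal G$. The events $\mathcal A_a$ depend on at most $2T$ samples of each leaf. By (F2), their probabilities under $\mu^\pm$ differ from those under $\Pr_0$ by $O(\Lambda^{-1/2})$.

Put $P=\Pr_0(\mathcal A_1)+\Pr_0(\mathcal A_2)$. For $0<y<Y^*$ we obtain
$$P-o(1)\le E_K^++E_K^-\le2-P+o(1).$$
Since $\nu\to\infty$, Lemma 5 gives $P\ge1-o(1)$. Hence $E_K^++E_K^-\to1$.

Apply (7) with $\delta_K=\Lambda/\sqrt K$ and $Y=Y^*+2\zeta$, and let $\zeta\downarrow0$. This gives $\mathrm{PFS}_K\sim(\rho/2)Y^*\Lambda/\sqrt K$, as claimed. □

*Proof of the lower bound in Proposition 3(c).* By Proposition 1, we may assume $m\ge m_0=30$. Fix $c$ and $z\in\Omega$. Put $T=\lceil100K/m^2\rceil$ and $\nu=cL/\sigma$. Then $2T<K/3$ for large $K$.

For $i,j\in[T/3,K]$ we have $\sqrt{i+j}\,(i^{-1/2}+j^{-1/2})\le2\sqrt{6K/T}\le m/2$. Therefore
$$\Gamma(i,j)=-\vartheta\,\sigma\nu\,(i^{-1/2}-j^{-1/2})\quad\text{for some }\vartheta=\vartheta(i,j)\in[1/2,1]. \tag{17}$$
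Choose an absolute constant $C_1$ such that, with probability at least $3/4$,
$$\sup_{v\ge T/3}|W_a(v)|/v\le C_1/\sqrt T\qquad(a=1,2). \tag{18}$$
We claim that there is an absolute $\gamma_0>0$ such that, for large $K$, one of the two actions satisfies
$$\Pr\nolimits_0(N_a(K)\le2T)\ge\gamma_0. \tag{19}$$
Let $\nu_0$ be a sufficiently large absolute constant.

**Case $\nu\ge\nu_0$.** By Lemma 5, the events $\mathcal G$, (18) and $\mathcal A_1\cup\mathcal A_2$ hold together with probability at least $1/2-o(1)$. Suppose $\mathcal A_1$ occurs at a time when action 2 has count $j_0$. Put $i^*=\lfloor j_0/(1+\eta)\rfloor$. Then $i^*\in[T/3,2T]$, and action 1 has count at most $i^*$.

For $j_0\le j\le K$, (17) and (18) give
$$\sqrt T\,D(i^*,j)/\sigma\le2C_1-\frac{\nu\,\big(1-(1+\eta)^{-1/2}\big)}{2\sqrt2}\le-1.$$
By Lemma 3, the count of action 1 never exceeds $i^*$. The event $\mathcal A_2$ is symmetric, so (19) holds.

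**Case $\nu<\nu_0$.** One of the events $\{N_a(T)\le T/2\}$ has probability at least $1/2$, say the one with $a=1$. With probability at least $1/4$, it holds together with $|W_1(T/2)|\le C_1\sqrt T$ and with (18) for $a=2$.

This joint event is independent of the increment $W_1(T)-W_1(T/2)$. That increment is at most $-(2C_1+2\nu_0+1)\sqrt T$ with a probability that is a positive absolute constant. When all these events occur, (17) gives $\sqrt T\,D(T,j)/\sigma\le-1$ for all $j\in[T/3,K]$. On $\mathcal G$ we also have $N_2(T)\ge T/3$. So the count of action 1 never exceeds $T$, and (19) holds.

**Conclusion.** The event in (19) depends on the tied leaf under action $a$ only through its first $2T$ samples. Raise the mean of that leaf by $d=y/\sqrt K$, where $0<y<\gamma_0\sigma m/15$. By (F2), the event keeps probability at least $\gamma_0/2$.

Action $a$ is now the best. On the intersection of this event with $\mathcal G$, it is not the most visited. Hence $E_K^++E_K^-\ge\gamma_0/2-o(1)$. By (7) and Fatou's lemma,
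$$\liminf\sqrt K\,\mathrm{PFS}_K\ge\rho\,\gamma_0^2\,\sigma m/60.$$
This bound does not depend on $c$. Comparing it with (3) completes the proof. □
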